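\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{question}{Question}

\title{Learning Mixtures of Experts without Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of experts routes each input through a softmax gate to one of $k$ regressors. For standard Gaussian inputs, Makkuva, Kannan, Oh and Viswanath proved that its parameters can be learned efficiently under three conditions: the gating vectors are orthogonal to all regressors, the regressors are linearly independent, and the noise is small.

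We remove all three conditions and ask only that the regressors be separated. In dimension $d$, our algorithm recovers all parameters to accuracy $\varepsilon$ from $Kd(\log d+\varepsilon^{-2})$ samples, where $K$ depends on neither $d$ nor $\varepsilon$. Its running time is polynomial in the sample size. For linear, ReLU and leaky ReLU experts, $K$ is polynomial in $k$ at every fixed separation, gating norm and noise level. The main tool is a dimension-free bound on the trace norm of all derivatives of a smoothed softmax. We also give a loss for the regressors that has no spurious local minima, however the gates are oriented.
\end{abstract}

\section{Introduction}

The \emph{mixture of experts} (MoE) of \citet{jacobs} is the simplest network in which the input decides which computation is performed. It underlies the sparsely gated layers of large models \citep{shazeer}. With $k\ge2$ experts, an input $x\in\reals^d$ produces a hidden index $z\in[k]$ and an output $y\in\reals$ according to
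\begin{equation}\label{eq:moe}
\mathbb P[z=i\mid x]=p_i^*(x)=\frac{e^{w_i^*\cdot x}}{\sum_{j}e^{w_j^*\cdot x}},\qquad y=g(a_z^*\cdot x)+\xi .
\end{equation}
Here $g$ is an activation, $\xi\sim\calN(0,\sigma^2)$ is independent noise, and $w_k^*=0$. The task is to estimate the \emph{regressors} $a_i^*$ and the \emph{gating parameters} $w_i^*$ from samples $(x,y)$.

\citet{mkov}, building on \citet{gridlock}, gave the first finite-sample guarantee. They constructed a quartic loss $L_4$ whose local minima reveal the regressors, and then learned the gates by gradient descent on the likelihood. The first step needs linearly independent regressors and $w_i^*\cdot a_j^*=0$ for all $i,j$. The second needs small $\sigma$. Orthogonality is a serious restriction, since it forbids the gate from using any feature that an expert uses. They also report an experiment in which $L_4$ succeeds without it. That experiment has two linear experts, so $p_i^*-\frac12$ is odd and, by parity, $L_4$ does not depend on the gate at all. It leaves the general case open.

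\begin{question}
Can a MoE be learned when its gating parameters point in arbitrary directions and its noise is not small?
\end{question}

The parameters span at most $2k-1$ dimensions, so one may hope to search that span at a cost exponential in $k$. This is of little use for models with many experts.

\begin{question}
Can it be learned in time polynomial in the number of experts?
\end{question}

For separated regressors, we answer the first question positively for a class of activations that contains all those named by \citet{mkov}. We answer the second positively for linear, ReLU and leaky ReLU experts. Our contributions are as follows.

\begin{itemize}
\item \textbf{Recovery with arbitrary gates and noise.} Our main result, Theorem~\ref{thm:main}, needs no orthogonality, no linear independence and no small-noise condition, and it allows $k>d$. The sample size is $Kd(\log d+\varepsilon^{-2})$, in place of the earlier unspecified $\mathrm{poly}(d,1/\varepsilon)$. For the three activations above, $K=k^{O(1)}$, with an exponent that depends on the separation, the gating norm and $\sigma$.
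\item \textbf{Landscapes without orthogonality.} We give a loss whose approximate local minima all lie near regressors, up to sign (Theorem~\ref{thm:landscape}). Given rough regressors, a corrected form of stochastic gradient descent (SGD) finds all parameters from any initial gates (Theorem~\ref{thm:sgd}).
\item \textbf{A structure theorem for softmax.} The derivatives of a Gaussian-smoothed softmax obey a trace norm bound that involves neither $d$ nor $k$ (Theorem~\ref{thm:gate}). This is what makes high-order moments usable in the presence of a gate.
\end{itemize}

\textbf{Related work.} To our knowledge, the two papers above give the strongest previous global guarantees for \eqref{eq:moe} with Gaussian inputs. Later global results concern other models. \citet{liao} treat a soft-routed teacher with orthonormal parameters and $d\ge\mathrm{poly}(k)$. \citet{candocia} treat linear experts whose inputs already form well-separated clusters. Rates for the maximum likelihood estimator are known \citep{nguyen}, but they do not show how to compute it.

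For constant gates and linear experts, \citet{dk} and \citet{cao} learn the distribution in polynomial time, and the latter also recover the regressors when $\sigma=0$. We use the recursive compression of moment tensors due to \citet{liliu} and \citet{dk}. The closest work in technique is \citet{zhou}, who learns the model in which the largest of $k$ noisy linear responses is observed, in time $(dk/\varepsilon)^{O(1)}$ at fixed separation and norms. That work already combines large responses, compressed Hermite moments and the removal of recovered components. In that model a large response is selected with overwhelming probability, so the selection rule contributes only an inverse-polynomial error. A bounded softmax need not saturate in this way, and our new ingredients are the bounds that control its effect. We credit other borrowed ideas where they appear.

\textbf{Notation.} We write $\norm\cdot$ for the Euclidean or operator norm, $\norm\cdot_*$ for the trace norm, and $\Pi_V$ for the orthogonal projection onto $V$. The standard Gaussian measure is $\gamma$, and $\E_u$ is expectation over $x\sim\calN(u,I_d)$. The Hermite tensors are $H_m(x)=\nabla_u^m e^{u\cdot x-\norm u^2/2}|_{u=0}$. We put $\sig(s)=1/(1+e^{-s})$ and $\bar\psi(s)=\E\psi(s+\xi)$ for a function $\psi$ on $\reals$. The letters $C,C_0,C_1,\dots$ denote absolute constants. Running times count real operations, including Gaussian draws, eigendecompositions at cubic cost, and evaluations of fixed univariate functions such as $g$.

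\textbf{Overview.} Section~\ref{sec:gate} states the assumptions and the structure theorem. Section~\ref{sec:learn} presents the algorithms and their guarantees, and Section~\ref{sec:disc} discusses their limits. Complete proofs are in the appendices.

\section{The gate as a trace norm perturbation}\label{sec:gate}

The learner knows $k$, $g$, $\sigma\ge0$, and numbers $R\ge1$ and $\Delta\in(0,1]$ for which the following hold.
\begin{enumerate}
\item[(A1)] $x\sim\calN(0,I_d)$, and $\norm{a_i^*}=1$ and $\norm{w_i^*}\le R$ for all $i$.
\item[(A2)] $g$ is nondecreasing and $1$-Lipschitz, $g(0)=0$, and $g'(s)\ge e^{-R(1+s)}$ for almost all $s>0$.
\item[(A3)] $\norm{a_i^*-a_j^*}\ge\Delta$ for $i\neq j$.
\end{enumerate}
Assumption (A1) is shared with \citet{mkov}, and linearly independent regressors satisfy (A3) for some $\Delta$. We call $g$ a \emph{rectifier} if in addition $g(s)=s$ for $s\ge0$. The identity, ReLU and leaky ReLU are rectifiers. Sigmoid, $\tanh$ and softplus satisfy (A2) with $R\ge2$ once $g(0)$ is subtracted from $y$.

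Like \citet{mkov}, we begin by transforming the output. For each $\lambda\ge1$, Appendix~\ref{app:transforms} constructs a bounded function $\psi_\lambda$, depending only on $\lambda$, $g$ and $\sigma$, such that
\begin{equation}\label{eq:tilt}
\Big|\E[\psi_\lambda(y)h(x)]-\sum_{i}\E_{\lambda a_i^*}[p_i^*(x)h(x)]\Big|\le 2ke^{-\lambda^2/2}\,(\E h^2)^{1/2}
\end{equation}
for every $h$, which may also use independent randomness. For a rectifier, $\psi_\lambda$ is a truncated exponential. Weighting by $\psi_\lambda(y)$ thus moves the inputs of expert $i$ to the vicinity of $\lambda a_i^*$. The gate remains, through the smoothed probabilities
\[
P_i(u)=\E_u[p_i^*(x)] .
\]

\begin{theorem}[Derivatives of a smoothed softmax]\label{thm:gate}
Suppose $\norm{w_j^*}\le R$ for all $j$, where $R\ge1$. For all $i$, $u$ and $m,m'\ge0$, the tensor $\nabla^{m+m'}P_i(u)$, viewed as a $d^m\times d^{m'}$ matrix, satisfies
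\[
\norm{\nabla^{m+m'}P_i(u)}_*\le (C_1R)^{m+m'}\sqrt{m!\,m'!}\;P_i(u).
\]
\end{theorem}

\textbf{Intuition.} Our signal will be a sum of $k$ rank-one matrices. An error with a small constant relative size in operator norm, per expert, could hide all of them. The same error in trace norm can hide only a small fraction. The growth rate matters too. Differentiating the softmax term by term gives $(m+m')!$ in place of $\sqrt{m!\,m'!}$. That would force a tilt of order $\log k$ and a quasi-polynomial cost. Theorem~\ref{thm:gate} allows a tilt of order $\sqrt{\log k}$.

\section{Loss functions and algorithms for MoE}\label{sec:learn}

\begin{theorem}[Parameter recovery]\label{thm:main}
Under \textup{(A1)--(A3)} there are a number $K=K(k,R,\Delta,\sigma,g)$ and an algorithm with the following property. For all $d\ge2$ and $\varepsilon,\delta\in(0,\frac12)$, it uses
\[
N=\big\lceil Kd\,(\log d+\varepsilon^{-2})\log(1/\delta)\big\rceil
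\]
samples and at most $N^C$ operations. With probability at least $1-\delta$, its output satisfies
\[
\norm{\hat a_i-a^*_{\pi(i)}}\le\varepsilon,\qquad \norm{\hat w_i-(w^*_{\pi(i)}-w^*_{\pi(k)})}\le\varepsilon\qquad(i\in[k])
\]
for some permutation $\pi$. If $g$ is a rectifier, then $K\le k^{C(1+\sigma^2)R^2/\Delta^{16}}$.
\end{theorem}

Subtracting $w^*_{\pi(k)}$ leaves the softmax unchanged. The order $d/\varepsilon^2$ is already necessary for a single linear regression with unit noise. The exponent $16$ is not optimized, but no bound polynomial in both $k$ and $1/\Delta$ is possible, by a standard moment-matching argument \citep[cf.][]{mv}.

\begin{proposition}\label{prop:lower}
Let $g(s)=s$, $d=2$, $\sigma=R=1$, $k\ge4$ and $\Delta=4/k$. Recovering the regressors to accuracy $1/(2k)$ with probability $2/3$ requires $\Omega(2^{k/2})$ samples.
\end{proposition}

From now on, $K$ denotes any quantity with the properties stated in Theorem~\ref{thm:main}. Its value may change from line to line.

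\subsection{A loss for the regressors: $L_{\exp}$}\label{sec:landscape}

For a unit vector $b$ and a tilt $t\ge1$, define
\[
L_{\exp}(b)=-\log\E\big[\psi_t(y)\cosh(t\,b\cdot x/2)\big].
\]

\begin{theorem}[Landscape for arbitrary gates]\label{thm:landscape}
Assume \textup{(A1)} and \textup{(A2)}. Let $\varepsilon_0\in(0,1]$ and $t=CR\sqrt k/\varepsilon_0^2$ with $C$ large. Then $L_{\exp}$ is well defined on the unit sphere. If its Riemannian gradient and Hessian satisfy
\[
\norm{\operatorname{grad}L_{\exp}(b)}\le1,\qquad \operatorname{Hess}L_{\exp}(b)\succeq-I,
\]
then $b$ is within $\varepsilon_0$ of some $\pm a_i^*$. If also \textup{(A3)} holds and $\varepsilon_0\le\Delta/8$, then every $a_i^*$ is within $3\varepsilon_0$ of a local minimum.
\end{theorem}

\textbf{Intuition.} Wherever two experts compete, the loss has negative curvature of order $t^4/k$. The gate and the sphere together contribute only $O(R^2t^2)$.

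This theorem shows that a benign landscape does not require orthogonality. However, it takes $t^2\ge k$, which makes the loss expensive to estimate. The next subsection finds the regressors with $t^2$ of order $\log k$.

\subsection{Rough regressors in polynomial time}\label{sec:rough}

Fix a large $C_2$ and then a large $C_3$. In the rest of this section,
\begin{gather*}
r=\frac{\Delta^2}{2000},\qquad n=\lceil C_2r^{-4}\log k\rceil,\qquad t=C_3Rr^{-2}\sqrt n,\\
\eta=\Big(\frac r{2000}\Big)^2,\qquad q_0=\frac{e^{-4Rt}}k,\qquad \tau=\frac{\eta q_0}{3kn}.
\end{gather*}
For $l\in[n]$, let $\lambda_l\in[t-4n/t,\,t]$ be the larger root of $\lambda+2l/\lambda=t$.

The algorithm keeps a list of unit vectors, initially empty. Let $\chi(x)$ be the indicator that $b\cdot x\le t(1-\Delta^2/8)$ for every $b$ in the list. Each of $k$ rounds adds one vector as follows.
\begin{enumerate}
\item \textbf{Compress.} Put $V_0=\reals$. For $l=1,\dots,n$, let $Y_l=V_{l-1}\otimes\reals^d$. From fresh samples, compute a symmetric estimate $\hat M_l$ of the compression to $Y_l$ of the $d^l\times d^l$ matrix
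\[
\lambda_l^{-2l}\,\E[\psi_{\lambda_l}(y)\chi(x)H_{2l}(x)].
\]
Let $V_l\subseteq Y_l$ be spanned by the eigenvectors of $\hat M_l$ with eigenvalue above $2\tau$. Finally, let $\rho$ be $\Pi_{V_n}\hat M_n\Pi_{V_n}$ divided by its trace.
\item \textbf{Round.} For $\mathbf h=(h_1,\dots,h_{n-1})\in(\reals^d)^{n-1}$, define the $d\times d$ matrix
\[
\rho(\mathbf h)=(h_1\otimes\dots\otimes h_{n-1}\otimes I_d)^\top\rho\,(h_1\otimes\dots\otimes h_{n-1}\otimes I_d).
\]
Draw $\mathbf h$ with density $\tr\rho(\mathbf h)$ relative to $\gamma$. The top unit eigenvector of $\rho(\mathbf h)$, with a random sign, is a candidate. Draw $C\log(k/\delta)$ independent candidates.
\item \textbf{Test.} On one fresh batch, estimate $\E[\psi_t(y)\one\{b\cdot x\ge t(1-r^2/4)\}]$ to accuracy $q_0/8$ for every candidate $b$. Add to the list one candidate whose estimate exceeds $q_0/2$ and whose distance from the list exceeds $\Delta/2$.
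\end{enumerate}
Reweighting by products of random linear forms goes back to \citet{bks}. Directions are also sampled from compressed moments by \citet{zheng} and \citet{cao}.

\begin{theorem}[Rough recovery]\label{thm:rough}
Under \textup{(A1)--(A3)}, this procedure can be run with $Kd\log d\,\log(1/\delta)$ samples, in time polynomial in that number. With probability at least $1-\delta$, it returns unit vectors that satisfy $\norm{b_i-a_i^*}\le r$ for all $i$, after relabeling.
\end{theorem}

\textbf{Intuition.} The matrix at level $l$ is close to $\sum_iP_i(ta_i^*)(a_i^*a_i^{*\top})^{\otimes l}$, summed over the experts not yet found. The choice of $\lambda_l$ makes the weights the same at every level. Theorem~\ref{thm:gate} bounds the error at one level by an $\eta$ fraction of the trace. There are $n\gg1/\eta$ levels, so we cannot afford to add these bounds. We show that the parts of the errors that cause a loss are orthogonal across levels, and so total only $\eta$.

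\subsection{A loss for all parameters: $\ell_\theta$}\label{sec:sgd}

When $\sigma$ is large, a typical sample says little about $z$. We therefore tilt the input to regions where $z$ can be read from $y$. For a single component this idea appears in \citet{gm} and \citet{zhou}. To learn $w_i^*-w_j^*$ we must recognize two experts at the same input, which we can do along a spanning tree.

Let $b_1,\dots,b_k$ be as in Theorem~\ref{thm:rough}, let $\mathcal T$ be their Euclidean minimum spanning tree, and put $\beta=\Delta^2/64$. For each orientation $(i,j)$ of each edge, Lemma~\ref{lem:window} gives an explicit vector $u=u_{ij}$ with $\norm u\le3$ and
\begin{equation}\label{eq:window}
b_i\cdot u\ge\max(0,b_j\cdot u)+\beta,\qquad b_j\cdot u\ge\max(0,b_l\cdot u)+\beta\quad\text{for all }l\notin\{i,j\}.
\end{equation}
Let $\kappa=1$ for a rectifier and $\kappa=e^{-R(1+4t)}$ otherwise, so that $g'\ge\kappa$ almost everywhere on $[0,4t]$. Define the deconvolved step
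\[
\phi(y)=\frac12+\frac1\pi\int_0^{t/\kappa}\frac{\sin\omega y}{\omega}\,e^{(\sigma^2-\kappa^2)\omega^2/2}\,d\omega .
\]
With the thresholds $s_1=t(b_i\cdot u-\beta/2)$ and $s_2=t(b_j\cdot u-\beta/2)$, put
\[
\phi^+_{ij}(y)=\phi(y-g(s_1)),\qquad \phi^-_{ij}(y)=\phi(y-g(s_2))-\phi^+_{ij}(y).
\]
If $k=2$, use $\phi^-_{ij}=1-\phi^+_{ij}$ instead. These functions stand in for $\one\{z=i\}$ and $\one\{z=j\}$ when $x$ is near $tu_{ij}$.

The parameter $\theta$ consists of $a_1,\dots,a_k$ and one difference $v_{ij}=-v_{ji}=w_i-w_j$ for each edge. These differences determine the gate. The domain
\[
\Theta=\{\theta:\ \norm{a_i-b_i}\le r,\ \norm{v_{ij}}\le2R\}
\]
is convex and contains the truth $\theta^*$. With $G(s)=\int_0^sg$, and summing over oriented edges, define
\begin{align*}
\ell_\theta(x,y)=\sum_{(i,j)}e^{tu_{ij}\cdot x-t^2\norm{u_{ij}}^2/2}\Big[&\phi^+_{ij}(y)\big(G(a_i\cdot x)-y\,a_i\cdot x\big)+\sigma^2(\phi^+_{ij})'(y)\,a_i\cdot x\\
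&+\phi^+_{ij}(y)\log(1+e^{-v_{ij}\cdot x})+\phi^-_{ij}(y)\log(1+e^{v_{ij}\cdot x})\Big].
\end{align*}
With exact labels, the first line would be the convex loss behind the GLM-tron \citep{kakade} and the second would be the logistic loss. The approximate labels cause a bias. We subtract it by simulation, as in indirect inference \citep{gmr}. At step $s=0,1,\dots$, take a fresh sample $(x,y)$, simulate an output $y'$ at the same $x$ from the model $\theta_s$, and set
\begin{equation}\label{eq:sgd}
\theta_{s+1}=\Pi_\Theta\Big(\theta_s-\frac{\nabla\ell_{\theta_s}(x,y)-\nabla\ell_{\theta_s}(x,y')}{\mu(s+2)}\Big),\qquad \mu=\frac{e^{-16Rt}}{6400k}.
\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection and $\nabla$ is the gradient in $\theta$. Writing $\E^\theta$ for expectation under the model $\theta$, the mean update direction is $F(\theta)=\E^{\theta^*}\nabla\ell_\theta-\E^\theta\nabla\ell_\theta$.

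\begin{theorem}[Convergence from arbitrary gates at any noise level]\label{thm:sgd}
Assume \textup{(A1)--(A3)}, and let the $b_i$ be unit vectors with $\norm{b_i-a_i^*}\le r$. Then
\[
\langle F(\theta),\theta-\theta^*\rangle\ge\mu\norm{\theta-\theta^*}^2\qquad\text{for all }\theta\in\Theta .
\]
From any $\theta_0\in\Theta$, the iterates \eqref{eq:sgd} satisfy $\E\norm{\theta_s-\theta^*}^2\le Kd/s$ for all $s\ge1$.
\end{theorem}

Because of the correction, the tilt need not grow as $\varepsilon\to0$. This is why the exponent of $1/\varepsilon$ in Theorem~\ref{thm:main} is exactly $2$.

\section{Discussion}\label{sec:disc}

Orthogonal gates, independent regressors and small noise are all unnecessary for learning a MoE with separated regressors. Several limits remain. We keep the Gaussian inputs and unit-norm regressors of \citet{mkov}, and we require a monotone activation, which their moment conditions do not. Our exponent in $k$ is far too large for practice, and their method can be much cheaper when its assumptions hold. For sigmoid experts we obtain the stated dependence on $d$ and $\varepsilon$, but we do not prove a polynomial bound in $k$. Finally, Theorem~\ref{thm:landscape} concerns the population loss, and our polynomial-time initialization is spectral. It is open whether local search on a fixed loss can match it.

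\appendix

\section{Output transforms}\label{app:transforms}

We drop the stars on true parameters in Appendices~\ref{app:transforms}--\ref{app:rough}. Let $e_\lambda(s)=e^{\lambda s-\lambda^2/2}$.

\begin{lemma}\label{lem:psi}
For each $\lambda\ge1$ there is a bounded $\psi_\lambda$ with $\norm{\bar\psi_\lambda\circ g-e_\lambda}_{L^2(\gamma)}\le2e^{-\lambda^2/2}$. For a rectifier, $\sup|\psi_\lambda|\le e^{C(1+\sigma^2)\lambda^2}$.
\end{lemma}

\begin{proof}
For a rectifier, let $\psi(y)=e^{\lambda y-\lambda^2(1+\sigma^2)/2}$. Then $\bar\psi(g(s))=e_\lambda(g(s))$. This equals $e_\lambda(s)$ for $s\ge0$, and both lie in $[0,e^{-\lambda^2/2}]$ for $s<0$. Take $\psi_\lambda=\min(\psi,B)$. We have $\psi-\psi_\lambda\le\psi^2/B$ and $\E\psi(g(s)+\xi)^4\le2e^{8(1+\sigma^2)\lambda^2}$ for $s\sim\gamma$. So $B=e^{C(1+\sigma^2)\lambda^2}$ makes the truncation error at most $e^{-\lambda^2/2}$.

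In general, $g$ is positive and strictly increasing on $(0,\infty)$ and nonpositive elsewhere. Hence $e_\lambda\one_{(0,\infty)}=f\circ g$ for some $f\in L^2(\nu)$, where $\nu$ is the law of $g(s)$. Linear combinations of the functions $\cos(\omega\,\cdot+\varphi)$ are dense in $L^2(\nu)$, by uniqueness of Fourier transforms. Each of these functions equals $\bar\psi$ for $\psi=e^{\sigma^2\omega^2/2}\cos(\omega\,\cdot+\varphi)$. It suffices to approximate $f$ to within $e^{-\lambda^2/2}$.
\end{proof}

We have $\E[\psi_\lambda(y)h]=\sum_i\E[p_i(x)\bar\psi_\lambda(g(a_i\cdot x))h]$, and $e_\lambda(a_i\cdot x)$ is the density of $\calN(\lambda a_i,I)$ relative to $\gamma$. So \eqref{eq:tilt} follows from Lemma~\ref{lem:psi} and Cauchy--Schwarz. The algorithm uses only $n+1$ of these transforms, and they do not depend on $d$, $\varepsilon$ or $\delta$.

Since $1/p_i(x)=\sum_je^{(w_j-w_i)\cdot x}$, we also have
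\begin{equation}\label{eq:lowerP}
\E_u[1/p_i]\le ke^{2R\norm u+2R^2},\qquad P_i(u)\ge k^{-1}e^{-2R\norm u-2R^2},
\end{equation}
where the second bound uses Jensen's inequality.

\section{Proofs for Section~\ref{sec:gate}}

We use the convex hull form of the majorizing measure theorem \citep{talagrand}: \emph{every bounded set $A\subset\reals^d$ containing $0$ lies in the closed convex hull of $0$ and a sequence $(s_j)_{j\ge1}$ with}
\begin{equation}\label{eq:talagrand}
\norm{s_j}\le C_0\,\frac{\E_{h\sim\gamma}\sup_{s\in A}s\cdot h}{\sqrt{\log(j+1)}} .
\end{equation}

\begin{lemma}\label{lem:kernel}
There is an absolute constant $c\in(0,1)$ with the following property. Let $v_1,\dots,v_k\in\reals^d$ have norm at most $c$, let $\pi$ be a probability vector, and put $f_\pi(h)=1/\sum_j\pi_je^{v_j\cdot h}$. Then the operator $T_\pi$ on $L^2(\gamma)$ with kernel $f_\pi(h+h')$ has trace norm at most $4$.
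\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gate}}

The case $m=m'=0$ is trivial. Put $\alpha=c/(2R)$ and $v_j=\alpha(w_j-w_i)$. For every $x_0$,
\[
p_i(x_0+\alpha h)=p_i(x_0)f_\pi(h),\qquad \pi=(p_j(x_0))_{j\in[k]} .
\]
Let $h,h'\sim\gamma$ be independent. The map $\iota_m:X\mapsto\langle X,H_m\rangle/\sqrt{m!}$ is a contraction from $(\reals^d)^{\otimes m}$ to $L^2(\gamma)$. Gaussian integration by parts gives
\[
\E\,\nabla^{m+m'}f_\pi(h+h')=\sqrt{m!\,m'!}\;\iota_m^*T_\pi\iota_{m'} .
\]
Now take an independent $x_0\sim\calN(u,(1-2\alpha^2)I)$, so that $x_0+\alpha(h+h')\sim\calN(u,I)$. Lemma~\ref{lem:kernel} gives
\[
\norm{\nabla^{m+m'}P_i(u)}_*\le4\alpha^{-m-m'}\sqrt{m!\,m'!}\;\E p_i(x_0).
\]
By Jensen's inequality, $\E f_\pi(h+h')\ge e^{-c^2}$ for every $\pi$. Hence $\E p_i(x_0)\le e^{c^2}P_i(u)$, and the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Fix the $v_j$ and let $T^*=\sup_\pi\norm{T_\pi}_*$. We show that $T^*$ is finite and that $T^*\le2+T^*/2$.

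\textbf{Finiteness.} Let $\mathcal L=h\cdot\nabla-\sum_l\partial_l^2$. Its eigenvalue $j\ge0$ has multiplicity $\binom{j+d-1}{d-1}$, so $(1+\mathcal L)^{-d}$ is Hilbert--Schmidt. Each derivative of $f_\pi$ is at most a constant times $e^{c\norm h}$, uniformly in $\pi$. So $(1+\mathcal L)^dT_\pi$ is Hilbert--Schmidt uniformly in $\pi$, and $T^*<\infty$.

\textbf{A good convex set.} Fix $\pi$ and let
\[
\mathcal C=\Big\{h:\ \sum_j\pi_j\big(e^{|v_j\cdot h|}-1\big)^2\le\tfrac1{25}\Big\}.
\]
This is a closed, convex, symmetric neighborhood of $0$. The factorization norm of a kernel on $\mathcal C\times\mathcal C$ is the infimum of $\sup\norm{U}\cdot\sup\norm{U'}$ over its representations $\langle U(h),U'(h')\rangle$ in a Hilbert space. This norm dominates the trace norm because $\gamma$ is a probability measure. It is submultiplicative under pointwise products, as one sees by tensoring the representations.

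Put $U(h)=(e^{v_j\cdot h}-1)_j\in L^2(\pi)$, which has norm at most $1/5$ on $\mathcal C$. Then $1/f_\pi(h+h')=1+Q(h,h')$, where
\[
Q(h,h')=\langle U(h),\one\rangle+\langle\one,U(h')\rangle+\langle U(h),U(h')\rangle .
\]
The factorization norm of $Q$ is at most $11/25$. Summing the series $\sum_m(-Q)^m$ shows that the part of $T_\pi$ on $\mathcal C\times\mathcal C$ has trace norm at most $2$.

\textbf{Covering the complement.} Let $X(h)=\sum_j\pi_je^{2|v_j\cdot h|/c}\ge1$. Since $e^{\alpha s}-1\le\alpha e^s$ for $\alpha\in[0,1]$ and $s\ge0$, the point $h/(5c\sqrt{X(h)})$ lies in $\mathcal C$. Also $\E X\le2e^2<16$. So the gauge of $\mathcal C$ has Gaussian mean at most $20c$.

The gauge is the support function of the polar of $\mathcal C$, to which we apply \eqref{eq:talagrand}. Every $h\notin\mathcal C$ then has $s_j\cdot h>1$ for some $j$. Ignore any $s_j=0$ and put $h_j=s_j/\norm{s_j}^2$. The complement of $\mathcal C$ is partitioned into measurable sets
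\[
B_j\subseteq\{h:\ h_j\cdot h\ge\norm{h_j}^2\},\qquad \norm{h_j}\ge\frac{\sqrt{\log(j+1)}}{20C_0c}.
\]

\textbf{Recentering.} Let $\gamma_j=\calN(h_j,I)$. On $B_j$ we have $d\gamma/d\gamma_j\le e^{-\norm{h_j}^2/2}$. So multiplication by $\one_{B_j}$ maps $L^2(\gamma_j)$ to $L^2(\gamma)$ with norm at most $e^{-\norm{h_j}^2/4}$. Moreover,
\[
f_\pi(h_j+h)=f_\pi(h_j)f_{\pi'}(h),\qquad \pi'_l\propto\pi_le^{v_l\cdot h_j},\qquad f_\pi(h_j)\le e^{c\norm{h_j}}.
\]
Thus the kernel $f_\pi(h+h')$, as an operator from $L^2(\gamma)$ to $L^2(\gamma_j)$, has trace norm at most $e^{c\norm{h_j}}T^*$. The part of $T_\pi$ where $h\notin\mathcal C$ therefore has trace norm at most
\[
T^*\sum_je^{c\norm{h_j}-\norm{h_j}^2/4}\le T^*\sum_je^{-\norm{h_j}^2/8}\le T^*/4,
\]
provided $c$ is a small enough absolute constant. By symmetry, the same bound holds for the part where $h\in\mathcal C$ and $h'\notin\mathcal C$. Hence $\norm{T_\pi}_*\le2+T^*/2$ for every $\pi$. \qed

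\section{Proofs for Section~\ref{sec:landscape}}

\subsection{Proof of Theorem~\ref{thm:landscape}}

Put $s=t/2$, $h_b(x)=2\cosh(sb\cdot x)e^{-s^2\norm b^2/2}$ and $M(b)=\E[\psi_t(y)h_b(x)]$. On the sphere, $L_{\exp}=-\log M$ up to an additive constant. The main term of $M$ in \eqref{eq:tilt} is
\[
e^{f(b)}:=\sum_{i,\pm}e^{\pm ts\,a_i\cdot b}P_i(ta_i\pm sb).
\]
On the sphere this is at least $k^{-1}e^{-5Rt}$, by \eqref{eq:lowerP}.

With $\bar w=\sum_jp_jw_j$, we have $\nabla p_i=p_i(w_i-\bar w)$ and $\nabla^2p_i=p_i\big((w_i-\bar w)^{\otimes2}-\Cov_p(w)\big)$. These give $\norm{\nabla\log P_i}\le2R$ and $\norm{\nabla^2\log P_i}\le5R^2$. Choose one of the $2k$ terms of $e^f$ with probability proportional to its size, and let $tsZ$ be the gradient of its logarithm. Then $Z$ is within $2R/t$ of the corresponding $\pm a_i$, and
\[
\nabla f=ts\,\E Z,\qquad \norm{\nabla^2f-(ts)^2\Cov Z}\le5R^2s^2 .
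\]
On the sphere, $h_b$ and its first two directional derivatives in $b$ have $L^2(\gamma)$ norm at most $t^{C}e^{t^2/8}$. By \eqref{eq:tilt}, $M-e^f$ and its first two derivatives are at most $2kt^{C}e^{-3t^2/8}$. Since $t$ is a large multiple of $R\sqrt k$, it follows that $M>0$. It also follows that $\log M-f$ has value, Riemannian gradient and Riemannian Hessian of norm at most $1$.

Let $b$ satisfy the hypotheses and put $\Pi=I-bb^\top$. Then $\norm{\Pi\nabla f}\le2$ and $\Pi\nabla^2f\,\Pi\preceq(2+b\cdot\nabla f)\Pi$. Since $ts=t^2/2$ and $\norm{\nabla f}\le t^2$, we get
\[
\norm{\E\,\Pi Z}\le4/t^2,\qquad \norm{\Cov(\Pi Z)}\le17R^2/t^2 .
\]
The covariance has rank at most $2k$, so $\E\norm{\Pi Z}^2\le36kR^2/t^2$. Hence $\norm{\Pi a_i}\le8R\sqrt k/t$ for some $i$, and $b$ is within $12R\sqrt k/t\le\varepsilon_0$ of $\pm a_i$.

For the last claim, let $\Omega$ be the union of the open caps of radius $\varepsilon_0$ around the points $\pm a_j$. Outside $\Omega$ we have $f\le ts(1-\varepsilon_0^2/2)+\log2k$, whereas $f(a_i)\ge ts-5Rt-\log k$. The difference exceeds $2$. So $L_{\exp}$ has a local minimum in the component of $\Omega$ that contains $a_i$. Among any three centers, two have the same sign and are at least $\Delta>4\varepsilon_0$ apart. The component therefore consists of at most two caps, and it lies within $3\varepsilon_0$ of $a_i$. \qed

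\section{Proofs for Section~\ref{sec:rough}}\label{app:rough}

Here and in Appendix~\ref{app:sgd}, put
\[
\Lambda=e^{n+Rt},\qquad \zeta=e^{-r^4t^2/200}.
\]
The quantities $k$, $n$, $t$, $1/\eta$, $1/q_0$, $1/\tau$, $1/\kappa$ and $1/\mu$ are all $\Lambda^{O(1)}$, with exponents independent of $C_3$. Since $\sqrt n\ge r^{-2}$, we have $n+Rt\le2C_3R^2n$, while $r^4t^2=C_3^2R^2n$. Thus
\begin{equation}\label{eq:small}
\zeta\le\Lambda^{-C_3/400}.
\end{equation}
For large $C_3$, any error of the form $\Lambda^{O(1)}\zeta$ is therefore below any of our targets of the form $\Lambda^{-O(1)}$. Also $\Lambda\le e^{t^2}$ and $t^2=O(R^2\Delta^{-16}\log k)$. Hence $\Lambda^{O(1)}$ and $e^{O((1+\sigma^2)t^2)}$ are at most $K$. So is a common bound $B\ge1$ on $|\psi_t|$ and all the $|\psi_{\lambda_l}|$.

Let $q_i=P_i(ta_i)$, which is at least $q_0$ by \eqref{eq:lowerP}. Define matrices $E_{i,l}$ by
\[
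\lambda_l^{-2l}\,\E_{\lambda_la_i}[p_i(x)H_{2l}(x)]=q_i(a_ia_i^\top)^{\otimes l}+E_{i,l}.
\]

\begin{lemma}[One error bound for all levels]\label{lem:levels}
We have $\norm{E_{i,l}}_*\le\eta q_i$ for every $l\in[n]$. Moreover, let $Q_l$ be orthogonal projections on $(\reals^d)^{\otimes l}$ such that the projections $Q_l\otimes I^{\otimes(n-l)}$, $l\in[n]$, have mutually orthogonal ranges. Then
\[
\sum_{l=1}^n|\tr(Q_lE_{i,l})|\le\eta q_i .
\]
\end{lemma}

Call a list \emph{correct} if its vectors are within $r$ of distinct regressors. Given a correct list, let $U$ be the set of remaining experts, and put
\[
q=\sum_{i\in U}q_i,\qquad S_l=\sum_{i\in U}q_i(a_ia_i^\top)^{\otimes l},\qquad E_l=\sum_{i\in U}E_{i,l}.
\]

\begin{lemma}[Estimation]\label{lem:estimate}
Suppose the list is correct and $\dim V_j\le2k/\tau$ for all $j<l$. From $Kd\log d\,\log(1/\delta)$ samples, in polynomial time, we can compute $\hat M_l$ such that
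$\norm{\hat M_l-\Pi_{Y_l}(S_l+E_l)\Pi_{Y_l}}\le\eta\tau$
with probability at least $1-\delta/(3kn)$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Suppose $\norm{\rho-S_n/q}_*\le12\sqrt\eta$. With probability at least $1/4$, a candidate is within $r/4$ of some $a_i$ with $i\in U$. Candidates can be drawn in time polynomial in $n$, $d$ and $\max_l\dim V_l$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:rough}}

We show that a round extends a correct list of fewer than $k$ vectors with probability at least $1-\delta/k$. The algorithm aborts if some $V_l$ is zero or has dimension above $2k/\tau$.

\textbf{Compression.} Suppose the estimates of Lemma~\ref{lem:estimate} succeed. The quadratic form of $S_l+E_l$ is at least $\tau$ on unit vectors of $V_l$, and $\norm{S_l+E_l}_*\le2q$. Thus $\dim V_l\le2q/\tau\le2k/\tau$, and the lemma applies at the next level.

Let $Z_l$ be the orthogonal complement of $V_l$ in $Y_l$. The same quadratic form is at most $3\tau$ on unit vectors of $Z_l$. Let $Q_l$ project onto the span of the vectors $\Pi_{Z_l}a_i^{\otimes l}$, $i\in U$. It has rank at most $k$, so
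\[
\sum_{i\in U}q_i\norm{\Pi_{Z_l}a_i^{\otimes l}}^2=\tr(Q_lS_l)\le3k\tau+|\tr(Q_lE_l)| .
\]
For $l'>l$ we have $Z_{l'}\subseteq V_l\otimes(\reals^d)^{\otimes(l'-l)}$. The $Q_l$ therefore satisfy the hypothesis of Lemma~\ref{lem:levels}. For any unit vector $a$,
\[
\norm{\Pi_{V_{l-1}}a^{\otimes(l-1)}}^2=\norm{\Pi_{V_l}a^{\otimes l}}^2+\norm{\Pi_{Z_l}a^{\otimes l}}^2 .
\]
Summing over $l$ gives
\[
\sum_{i\in U}q_i\big(1-\norm{\Pi_{V_n}a_i^{\otimes n}}^2\big)\le3kn\tau+\eta q\le2\eta q .
\]
For a unit vector $v$ and a projection $\Pi$, we have $\norm{vv^\top-\Pi vv^\top\Pi}_*\le2\norm{v-\Pi v}$. With Cauchy--Schwarz, this yields
\[
\norm{\Pi_{V_n}\hat M_n\Pi_{V_n}-S_n}_*\le\eta\tau\dim V_n+\eta q+2\sqrt{2\eta}\,q\le6\sqrt\eta\,q .
\]
After normalization, $\norm{\rho-S_n/q}_*\le12\sqrt\eta$. By Lemma~\ref{lem:round}, some candidate is within $r/4$ of a remaining regressor, except with probability $\delta/(3k)$.

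\textbf{Testing.} By Hoeffding's inequality, $K\log(1/\delta)$ samples give all the test estimates, except with probability $\delta/(3k)$.

If $\norm{b-a_i}\le r/4$, then $b\cdot a_i\ge1-r^2/32$. The test event then has probability at least $1-\zeta$ under $\calN(ta_i,I)$. By \eqref{eq:tilt}, the tested mean is at least $q_0-2k\zeta\ge3q_0/4$. If $i\in U$, this $b$ is also more than $\Delta/2$ from the list, so it passes.

If $b$ is more than $r$ from every regressor, then $b\cdot a_i<1-r^2/2$ for all $i$. The tested mean is at most $2k\zeta\le q_0/4$, so $b$ fails. The vector added is thus within $r$ of a regressor. That regressor is new because $2r<\Delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:levels}}

Drop the index $i$ from $a_i$, $p_i$ and $P_i$, and write $\lambda=\lambda_l$. Differentiating the identity
$\E_{\lambda a}[p(x)e^{u\cdot x-\norm u^2/2}]=e^{\lambda a\cdot u}P(\lambda a+u)$
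at $u=0$ gives
\[
\lambda^{-2l}\E_{\lambda a}[pH_{2l}]=\big(a+\nabla/\lambda\big)^{\otimes2l}P(\lambda a)=\big(a(1+\partial/\lambda)+\nabla_\perp/\lambda\big)^{\otimes2l}P(\lambda a),
\]
where $\partial=a\cdot\nabla$ and $\nabla_\perp=\nabla-a\partial$.

Define $J_{l,m}:(a^\perp)^{\otimes m}\to(\reals^d)^{\otimes l}$ as a sum over the $m$-subsets of $[l]$. Each summand places its argument, in order, in the chosen positions and places $a$ in the others. Set $J_{l,m}=0$ if $m>l$. The summands are isometries with orthogonal ranges, so
\begin{equation}\label{eq:J}
\norm{J_{l,m}}^2\le\binom lm\le\frac{n^m}{m!},\qquad J_{l,m}=\big(I^{\otimes l}\otimes(a^\top)^{\otimes(n-l)}\big)J_{n,m}.
\end{equation}
The function $P$ is entire, being a Gaussian convolution of a bounded function. Since $\lambda a=ta-(2l/\lambda)a$, Taylor expansion at $ta$ gives
\begin{equation}\label{eq:expand}
\lambda^{-2l}\E_{\lambda a}[pH_{2l}]=\sum_{m,m'\le l}\ \sum_{j\ge0}\frac{c_{l,m+m',j}}{\lambda^{m+m'+j}}\,J_{l,m}X_{m,m',j}J_{l,m'}^\top .
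\end{equation}
Here $X_{m,m',j}=\partial^j\nabla_\perp^{m+m'}P(ta)$ does not depend on $l$, and $c_{l,\bar m,j}$ is the coefficient of $\omega^j$ in $(1+\omega)^{2l-\bar m}e^{-2l\omega}$. The term with $m=m'=j=0$ is $q_i(aa^\top)^{\otimes l}$.

Put $\bar m=m+m'$. The matrix $X_{m,m',j}$ is a compression of the $d^{m+j}\times d^{m'}$ flattening of $\nabla^{\bar m+j}P(ta)$. Theorem~\ref{thm:gate} and $(m+j)!\le2^{m+j}m!\,j!$ give
\[
\norm{X_{m,m',j}}_*\le(2C_1R)^{\bar m+j}\sqrt{m!\,m'!\,j!}\;q_i .
\]
For complex $\omega$ we have $|(1+\omega)e^{-\omega}|\le e^{|\omega|^2/2}$. For $j\ge1$, Cauchy's estimate on the circle $|\omega|=\sqrt{j/n}$ gives
\[
|c_{l,\bar m,j}|\le(n/j)^{j/2}e^{j+\bar m\sqrt{j/n}}\le e^{2(\bar m+j)}\frac{n^{j/2}}{\sqrt{j!}} .
\]
The second step uses $\bar m\sqrt{j/n}\le\bar m+j/2$, which holds because $\bar m\le2n$. The final bound also holds for $j=0$, and it is uniform in $l$. As $\lambda\ge t/2$, the $(m,m',j)$ term of \eqref{eq:expand} has trace norm at most
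\begin{equation}\label{eq:term}
q_i\big(4e^2C_1R\sqrt n/t\big)^{m+m'+j}=q_i\big(4e^2C_1r^2/C_3\big)^{m+m'+j}.
\end{equation}
For large $C_3$, these bounds sum to at most $\eta q_i$ over the nonzero triples. This proves the first claim.

For the second, the projections $\tilde Q_l=Q_l\otimes(aa^\top)^{\otimes(n-l)}$ have mutually orthogonal ranges. Any signed sum of them has operator norm at most $1$. Fix a triple and write $X=X_{m,m',j}$. By \eqref{eq:J},
\[
\sum_l\big|\tr(Q_lJ_{l,m}XJ_{l,m'}^\top)\big|=\sum_l\big|\tr(\tilde Q_lJ_{n,m}XJ_{n,m'}^\top)\big|\le\norm{J_{n,m}XJ_{n,m'}^\top}_* .
\]
Our bounds on the scalar coefficients are uniform in $l$. Hence \eqref{eq:term} also bounds the contribution of this triple to the whole sum over $l$. Summing over the nonzero triples finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}

Write $\lambda=\lambda_l$ and $D=\dim Y_l\le2kd/\tau$. Given a sample $(x,y)$, draw independent $h_1,\dots,h_{2l}\sim\gamma$ with average $\bar h$, and set $x_j=x/\sqrt{2l}+h_j-\bar h$. If $x\sim\calN(u,I)$, the $x_j$ are independent with law $\calN(u/\sqrt{2l},I)$. With $\bar u=\sum_ju_j/\sqrt{2l}$, we have
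\[
\E\Big[\prod_je^{u_j\cdot x_j-\norm{u_j}^2/2}\,\Big|\,x\Big]=e^{\bar u\cdot x-\norm{\bar u}^2/2}.
\]
Comparing multilinear terms gives $\E[x_1\otimes\dots\otimes x_{2l}\mid x]=(2l)^{-l}H_{2l}(x)$. So the matrix in the compression step is the mean of
\[
W=\psi_\lambda(y)\chi(x)\Big(\frac{2l}{\lambda^2}\Big)^l\Phi\Phi'^\top,\qquad \Phi=\Pi_{Y_l}\bigotimes_{j\le l}x_j,\quad \Phi'=\Pi_{Y_l}\bigotimes_{j>l}x_j .
\]
We store an orthonormal basis of each $V_j$ in the coordinates of $V_{j-1}\otimes\reals^d$. The coordinates of $\Phi$ and $\Phi'$ are then computed one tensor factor at a time.

\textbf{Bias.} For unit $A,A'\in Y_l$, put $h=(2l/\lambda^2)^l\langle A,\Phi\rangle\langle A',\Phi'\rangle$. Since $2l\le\lambda^2$, independence of the $x_j$ gives
\[
\E h^2\le1,\qquad \E_{\lambda a_i}h^2\le(1+2l/\lambda^2)^{2l}\le4^n .
\]
If $i\notin U$, some listed $b$ has $\lambda a_i\cdot b\ge t(1-r^2)$. If $i\in U$, every listed $b$ has $\norm{a_i-b}\ge\Delta-r$, and hence $\lambda a_i\cdot b\le t(1-\Delta^2/4)$. In both cases the margin from the threshold of $\chi$ is at least $t\Delta^2/16$. So under $\calN(\lambda a_i,I)$ we have $\chi=\one\{i\in U\}$ except with probability $k\zeta^2$. By \eqref{eq:tilt}, Cauchy--Schwarz and \eqref{eq:small},
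\[
\norm{\E W-\Pi_{Y_l}(S_l+E_l)\Pi_{Y_l}}\le k\zeta+k^{3/2}2^n\zeta\le\eta\tau/4 .
\]

\textbf{Concentration.} Under the data distribution, $\Phi$ and $\Phi'$ are independent and each has second moment matrix $I_D$. Set $W$ to zero if $\norm\Phi^2$ or $\norm{\Phi'}^2$ exceeds $MD$, where $M=32B^2/(\eta\tau)^2$. This happens with probability at most $2/M$. It changes the mean by at most $B\sqrt{2/M}=\eta\tau/4$ in operator norm. Afterwards,
\[
\norm W\le BMD,\qquad \norm{\E WW^\top},\ \norm{\E W^\top W}\le B^2D .
\]
By the matrix Bernstein inequality \citep{tropp}, an average of $C(B^2D/\epsilon^2+BMD/\epsilon)\log(2D/\delta')$ independent copies is within $\epsilon$ of its mean with probability $1-\delta'$. Take $\epsilon=\eta\tau/2$ and $\delta'=\delta/(3kn)$, and symmetrize the average. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Let $\rho^*=S_n/q$. Then $\rho^*(\mathbf h)=\sum_{i\in U}f_ia_ia_i^\top$, where $f_i=(q_i/q)\prod_{l<n}(a_i\cdot h_l)^2$. Let $\hat\imath$ maximize $f_i$, and let $s_{ij}$ be the sine of the angle between $a_i$ and $a_j$. We have $\norm{a_ia_i^\top-a_ja_j^\top}_*=2s_{ij}$ and $f_j\le\sqrt{f_jf_{\hat\imath}}$. With $s_0=r/200$, this gives
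\begin{equation}\label{eq:pure}
\norm{\rho^*(\mathbf h)-\tr\rho^*(\mathbf h)\,a_{\hat\imath}a_{\hat\imath}^\top}_*\le2s_0\sum_jf_j+2\sum_{i,j:\,s_{ij}>s_0}\sqrt{f_if_j}.
\end{equation}
Let $h\sim\gamma$, $X=a_i\cdot h$ and $X'=a_j\cdot h$. Since $X-X'$ and $X+X'$ are independent, $\E|X^2-X'^2|=4s_{ij}/\pi$. Cauchy--Schwarz gives $\E(|X|-|X'|)^2\ge4s_{ij}^2/\pi^2$, and so $\E|XX'|\le1-s_{ij}^2/5$. The Gaussian mean of \eqref{eq:pure} is therefore at most
\[
2s_0+2ke^{-(n-1)s_0^2/5}\le3s_0
\]
for large $C_2$.

Splitting $\rho-\rho^*$ into its positive and negative parts shows that $\norm{\rho(\mathbf h)-\rho^*(\mathbf h)}_*$ has Gaussian mean at most $12\sqrt\eta$. So under the density $\tr\rho(\mathbf h)$,
\[
\E\Big\|\frac{\rho(\mathbf h)}{\tr\rho(\mathbf h)}-a_{\hat\imath}a_{\hat\imath}^\top\Big\|_*\le24\sqrt\eta+3s_0\le\frac r{32}.
\]
With probability at least $1/2$, this norm is at most $r/16$. The top eigenvector then has a component of norm at most $r/8$ orthogonal to $a_{\hat\imath}$, so it is within $r/4$ of $\pm a_{\hat\imath}$. The random sign is right with probability $1/2$.

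To sample $\mathbf h$, note that tracing out the last factor maps operators on $V_l$ to operators on $V_{l-1}$. We can thus compute the partial traces $\rho_l$ of $\rho$ in the stored bases. Given $h_1,\dots,h_{l-1}$, the density of $h_l$ relative to $\gamma$ is proportional to the quadratic form of $\rho_l$ at $h_1\otimes\dots\otimes h_l$. This equals $h_l^\top Ah_l$ for a computable $A\succeq0$. Choose an eigenvector of $A$ with probability proportional to its eigenvalue. Draw that coordinate as a randomly signed norm of a standard Gaussian in $\reals^3$, and draw the other coordinates as standard Gaussians. \qed

\section{Proofs for Section~\ref{sec:sgd}}\label{app:sgd}

\begin{lemma}[Regions for tree edges]\label{lem:window}
Let $(i,j)$ be an oriented edge of $\mathcal T$ of length $D$. Put $u=b_i$ if $k=2$, and $u=(1+2\beta/D^2)b_i+b_j$ if $k\ge3$. Then $\norm u\le3$ and \eqref{eq:window} holds.
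\end{lemma}

For $\theta\in\Theta$ and an oriented edge with $u=u_{ij}$, let $\mathcal G(\theta)$ be the event that $|a_l\cdot x-t\,b_l\cdot u|\le\beta t/4$ for all $l$.

\begin{lemma}[Approximate labels]\label{lem:labels}
Under $\calN(tu,I)$, the event $\mathcal G(\theta)$ has probability at least $1-\zeta^2$. For $l\in[k]$, let $D_l$ be either $\bar\phi^+_{ij}-\one\{l=i\}$ or $\bar\phi^-_{ij}-\one\{l=j\}$. Then $|D_l|+|D_l'|\le C/\kappa$ everywhere. On $\mathcal G(\theta)$, its value at $g(a_l\cdot x)$ is at most $C\zeta/\kappa$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sgd}}

Let $\ell^\circ_\theta(x,y,z)$ be the loss with exact labels. That is, replace $\phi^+_{ij}$, $\phi^-_{ij}$ and $(\phi^+_{ij})'$ in $\ell_\theta$ by $\one\{z=i\}$, $\one\{z=j\}$ and $0$. Under the model $\theta$, we have $\E[y\mid x,z=i]=g(a_i\cdot x)$ and $p_j\sig(v_{ij}\cdot x)=p_i\sig(-v_{ij}\cdot x)$. Hence $\E^\theta\nabla\ell_\theta^\circ=0$. Fix $\theta$ and put $\mathcal B(\theta')=\E^{\theta'}[\nabla\ell_\theta-\nabla\ell^\circ_\theta]$. Then
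\begin{equation}\label{eq:F}
F(\theta)=\E^{\theta^*}\nabla\ell^\circ_\theta+\mathcal B(\theta^*)-\mathcal B(\theta).
\end{equation}

\textbf{The main term.} The edge $(i,j)$ contributes to $\langle\E^{\theta^*}\nabla\ell^\circ_\theta,\theta-\theta^*\rangle$ the $\E_{tu_{ij}}$-expectation of
\begin{align*}
&p_i^*\,\big(g(a_i\cdot x)-g(a_i^*\cdot x)\big)\,(a_i-a_i^*)\cdot x\\
&\qquad+(p_i^*+p_j^*)\big(\sig(v_{ij}\cdot x)-\sig(v^*_{ij}\cdot x)\big)\,(v_{ij}-v_{ij}^*)\cdot x .
\end{align*}
Both summands are nonnegative. With probability at least $0.9$, all of the following hold.
\begin{itemize}
\item Both $a_i\cdot x$ and $a_i^*\cdot x$ lie in $[0,4t]$. This is true on $\mathcal G(\theta)\cap\mathcal G(\theta^*)$.
\item Both $|v_{ij}\cdot x|$ and $|v^*_{ij}\cdot x|$ are at most $8Rt$, by Gaussian tail bounds.
\item $p_i^*(x)\ge e^{-8Rt}/(100k)$, by \eqref{eq:lowerP} and Markov's inequality.
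\end{itemize}
On these ranges, $g$ and $\sig$ have slope at least $e^{-8Rt}/4$. For any fixed vector $h$, we have $|h\cdot x|\ge\norm h/2$ with probability at least $0.6$. The contribution is therefore at least
\[
\frac12\cdot\frac14\cdot\frac{e^{-8Rt}}{100k}\cdot\frac{e^{-8Rt}}4\,\big(\norm{a_i-a_i^*}^2+\norm{v_{ij}-v_{ij}^*}^2\big).
\]
Every $i$ is the first vertex of some oriented edge. Summing gives
\begin{equation}\label{eq:mainterm}
\langle\E^{\theta^*}\nabla\ell^\circ_\theta,\theta-\theta^*\rangle\ge2\mu\norm{\theta-\theta^*}^2 .
\end{equation}

\textbf{The bias.} We show that $\mathcal B$ is $\mu$-Lipschitz on $\Theta$. Average over $\xi$ first. Stein's identity $\E[\xi\phi(m+\xi)]=\sigma^2\E\phi'(m+\xi)$ cancels the terms containing $(\phi^+_{ij})'$. The inner product of $\mathcal B(\theta')$ with a unit vector is then a sum of at most $6k^2$ terms of the form
\[
\E_{tu_{ij}}\big[p'_l(x)\,D_l(m_l)\,c\,(h\cdot x)\big],\qquad m_l=g(a'_l\cdot x).
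\]
Here $p'_l$ and $a'_l$ belong to the model $\theta'$, $\norm h\le1$, and $c$ is either $g(a_i\cdot x)-m_l$ or $\pm\sig(\pm v_{ij}\cdot x)$.

Move $\theta'$ at unit speed along a segment in $\Theta$, normalizing its gate by $w'_k=0$. Then $\norm{\dot a_l'}\le1$ and $\norm{\dot w'_j}\le k$. The integrand is absolutely continuous along the segment, with $|\dot m_l|\le|\dot a_l'\cdot x|$ and $|\dot p'_l|\le2\sum_j|\dot w'_j\cdot x|$. Its derivative is thus at most $(|D_l|+|D_l'|)(m_l)\,Y$ in absolute value, where $Y$ is a cubic polynomial in absolute values of linear forms and $\E_{tu_{ij}}Y^2\le(kt)^{O(1)}$. By Lemma~\ref{lem:labels} and Cauchy--Schwarz, this bound has expectation $\Lambda^{O(1)}\zeta$. By \eqref{eq:small}, the sum over all terms is at most $\mu$.

Together with \eqref{eq:F} and \eqref{eq:mainterm}, this proves the first claim.

\textbf{The iteration.} From its definition, $|\phi'|\le(t/\kappa)e^{\sigma^2t^2/(2\kappa^2)}\le K$, and hence $|\phi(y)|\le K(1+|y|)$. So each edge contributes to $\nabla\ell_\theta$ a vector of norm at most
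\[
Ke^{tu_{ij}\cdot x}(1+|y|+|a_i\cdot x|)^2\norm x .
\]
Under any model $\theta'\in\Theta$, we have $|y|\le|\xi|+\sum_l|a'_l\cdot x|$. By H\"older's inequality, the numerator in \eqref{eq:sgd} has second moment at most some $\Gamma\le Kd$. Let $e_s=\E\norm{\theta_s-\theta^*}^2$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so
\[
e_{s+1}\le\Big(1-\frac2{s+2}\Big)e_s+\frac{\Gamma}{\mu^2(s+2)^2}.
\]
Induction gives $e_s\le\Gamma/(\mu^2(s+1))$ for $s\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

The $b_l$ are $\Delta/2$-separated unit vectors. If $k=2$, then $b_i\cdot u=1$ and $b_j\cdot u\le1-\Delta^2/8$, and the second condition in \eqref{eq:window} is vacuous.

Let $k\ge3$ and $c=2\beta/D^2\le1/8$, so that $\norm u\le3$. For every $l$,
\[
b_l\cdot u=2+c-\tfrac12\big[(1+c)\norm{b_l-b_i}^2+\norm{b_l-b_j}^2\big].
\]
The bracket equals $D^2$ for $l=i$ and $D^2+2\beta$ for $l=j$. For any other $l$, one of the two distances is at least $D$, since an edge of a minimum spanning tree is never the strictly longest side of a triangle. The bracket is then at least $D^2+\Delta^2/4=D^2+16\beta$.

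It remains to show that $b_j\cdot u\ge\beta$. Take $l\notin\{i,j\}$ and suppose $\norm{b_l-b_i}\ge D$, the other case being symmetric. Then $\norm{b_l+b_i}\le\norm{b_j+b_i}$, so
\[
\Delta/2\le\norm{b_l-b_j}\le2\norm{b_i+b_j}.
\]
Hence $4-D^2=\norm{b_i+b_j}^2\ge4\beta$, and $b_j\cdot u=(4-D^2)/2+c-\beta\ge\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:labels}}

The mean of $a_l\cdot x$ is within $3rt\le\beta t/8$ of $t\,b_l\cdot u$, and its variance is at most $4$. So $\mathcal G(\theta)$ fails with probability at most $2ke^{-\beta^2t^2/512}\le\zeta^2$.

Averaging over the noise gives
\[
\bar\phi(m)=\frac12+\frac1\pi\int_0^{t/\kappa}\frac{\sin\omega m}\omega\,e^{-\kappa^2\omega^2/2}\,d\omega .
\]
With upper limit $\infty$, this would be the distribution function of $\calN(0,\kappa^2)$. The omitted tail and its derivative in $m$ are at most $e^{-t^2/2}/\kappa$. Hence $|\bar\phi|+|\bar\phi'|\le4/\kappa$ everywhere, and
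\[
|\bar\phi(m)-\one\{m>0\}|+|\bar\phi'(m)|\le4\zeta/\kappa\qquad\text{for }|m|\ge\kappa\beta t/4 .
\]
By \eqref{eq:window}, the thresholds in use lie in $[\beta t/2,3t]$. On $\mathcal G(\theta)$, only $a_i\cdot x$ exceeds $s_1$. If $k\ge3$, exactly $a_i\cdot x$ and $a_j\cdot x$ exceed $s_2$. Every $a_l\cdot x$ is at least $\beta t/4$ from each threshold $s$ in use. Since $g$ is nondecreasing and has slope at least $\kappa$ on $[0,4t]$, the difference $g(a_l\cdot x)-g(s)$ has the sign of $a_l\cdot x-s$ and magnitude at least $\kappa\beta t/4$. The claimed bounds follow. \qed

\section{Proofs of the main theorem and the lower bound}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:rough} with failure probability $\delta/2$, and put $\varepsilon'=\varepsilon/(3k)$. By Theorem~\ref{thm:sgd} and Markov's inequality, $Kd/\varepsilon^2$ steps of \eqref{eq:sgd} end within $\varepsilon'$ of $\theta^*$ with probability at least $3/4$.

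Make $C\log(1/\delta)$ independent runs. With probability at least $1-\delta/2$, more than half succeed. Return an endpoint that is within $2\varepsilon'$ of more than half of the endpoints. It is within $3\varepsilon'=\varepsilon/k$ of $\theta^*$. Set $\hat w_k=0$ and obtain each $\hat w_i$ by summing at most $k-1$ estimated differences along the tree. All errors are then at most $\varepsilon$. The sample and time bounds, including the bound on $K$ for rectifiers, follow from those of Theorems~\ref{thm:rough} and~\ref{thm:sgd}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take all $w_i^*=0$. Compare $k$ equally spaced regressors on the unit circle with their rotation by $\pi/k$. Each set is $4/k$-separated, and the two sets are at distance at least $2/k$. A successful estimator therefore distinguishes the two models.

Let $h_m$ be the orthonormal Hermite polynomials. By Mehler's formula, the law of $(x,y)$ for a single regressor $a$ has density
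\[
\sum_{m\ge0}2^{-m/2}h_m(y/\sqrt2)\,h_m(a\cdot x)
\]
relative to $\gamma\otimes\calN(0,2)$. As a function of the angle of $a$, the factor $h_m(a\cdot x)$ is a trigonometric polynomial of degree at most $m$. So the terms with $m<k$ have the same average in the two models. The terms are orthogonal, so the two densities differ in $L^2$ by at most $2(\sum_{m\ge k}2^{-m})^{1/2}$. The total variation distance between $N$ samples from the two models is thus at most $N2^{(1-k)/2}$. Success with probability $2/3$ requires this distance to be at least $1/3$. \qed

\end{document}
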